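# Beyond Gradient Drift: The Sharp Error Floor of Client Routing in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can route a query by learning to predict which client a sample came from. FedDRM (Z. Wang et al., 2025) trains such a router, together with a label classifier, by averaging local gradient steps. Its error bound for fixed embeddings requires strong convexity and short local runs, and both heads contribute an error floor. We determine the order of this floor for the same algorithm and any number of local steps. The label head has no drift floor. Under second-moment conditions, the router's floor is $O(\log(1+\tau))$, where $\tau$ is the effective length of a local run. For bounded embeddings it is at most a constant times
$$\min(\tau,1)\,\{h+\delta\log(1+\tau)\},$$
where $h$ measures covariate shift and $\delta$ measures the imbalance of the aggregation weights. A two-client family attains this order at every $\tau$, and the logarithmic growth occurs on every bounded instance with $\delta>0$. Thus, without weight decay, the large-sample floor stays bounded in the number of local steps if and only if the weights are equal.

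## 1 Introduction

Federated learning (FL) trains models on data held by separate clients, usually by averaging the results of several local gradient steps (McMahan et al., 2017). FedDRM (Z. Wang et al., 2025) also lets the server direct each new query to a well-matched client. It links the client distributions through a density ratio model (DRM; Anderson, 1979) and obtains two cross-entropy losses, one for the class label and one for the client of origin.

The second loss is unusual because each client sees only its own index as a label. Its local loss has no minimizer, so local training diverges unless weight decay stops it. FedDRM therefore gives this loss a reduced weight $1-\lambda$. For fixed embeddings, Theorem 2.5 of that paper bounds the squared parameter error, as the number of rounds and the sample size $N$ grow, by
$$
O_p\!\left(\frac{\{(1-\lambda)\|\mathcal I_\gamma\|_{\min}+\rho\}^{-1}+\{\lambda\|\mathcal I_\beta\|_{\min}+\rho\}^{-1}}{N}
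+\frac{\eta^2E^2\{(1-\lambda)^2\bar G_{\rm client}^2+\lambda^2\bar G_{\rm class}^2\}}{1-(1-\eta\mu)^E}\right).\tag{1}
$$
Here $\eta$ is the learning rate, $E$ the number of local steps and $\rho$ the weight decay. The $\mathcal I$'s are Fisher informations and the $\bar G$'s measure gradient drift. The objective must be $\mu$-strongly convex and $L$-smooth, with $\eta LE\le1/4$. This leaves open what longer local runs do, and whether gradient drift is what determines the error. Our answer is the following.

> *Only the router has a drift floor. For bounded embeddings, the cost of covariate shift saturates as local runs lengthen, while the cost of unequal client weights grows logarithmically.*

One line of earlier work gives worst-case rates for local methods over smooth convex classes (Khaled et al., 2020; Glasgow et al., 2022; Patel et al., 2026), or removes drift by changing the algorithm (Karimireddy et al., 2020). A second line studies the fixed point of averaging when every client is $\mu$-strongly convex (Malinovsky et al., 2020). Mangold et al. (2025) bound its bias by $\eta(E-1)L/\mu$ per unit of gradient heterogeneity when $\eta\mu E\le1$. M. Wang (2026) finds the exact worst case for quadratics, which approaches $(L-\mu)/(2\mu L)$ for long runs. J. Wang et al. (2022) bound the error by the average drift at the optimum, and observe that a common regression function removes the bias in least squares. For a softmax router $\mu=\rho$, so these bias bounds scale as $1/\rho$ and are void without weight decay.

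A third line allows long local runs in logistic regression, but assumes that the pooled data are separable (Zhu et al., 2024; Crawshaw et al., 2025). Under a DRM all clients have the same support, so this assumption fails for large samples. Finally, FedDRM has been extended to mixtures (Z. Wang et al., 2026) and to graphs (Ma et al., 2026). The former gives a convergence analysis under generic heterogeneity assumptions. The latter proves estimation rates for SGD with decaying steps on a joint objective. *None of these results determines the floor of the router.*

We make three contributions. *First*, we prove a finite-sample, finite-round bound without strong convexity and without the condition $\eta LE\le1/4$. It shows that the floor is at most logarithmic in $\min(\eta E,1/\rho)$. *Second*, we separate the effects of covariate shift and client imbalance, and prove a matching lower bound. *Third*, we show that a small routing weight costs communication rounds but no statistical accuracy. Linear growth of the bias for short runs was already known for strongly convex clients. What is new here is the law over all run lengths and its dependence on the two kinds of heterogeneity.

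## 2 The Error of FedDRM for Any Number of Local Steps

### 2.1 Model and algorithm

There are $m\ge2$ clients. Client $i$ has $n_i$ observations $(z_{ij},x_{ij},y_{ij})$ with law $P_i$, and all $N=\sum_in_i$ observations are independent. The fixed embeddings $z$ and $x$ feed the router and the label head, and $y\in[K]$. The first coordinate of $z$ is $1$, and $\mathbf e=(1,0,\dots,0)^\top$. With $p$ denoting softmax, the model is
$$
P_i(y=k\mid x)=p_k(\beta^*x),\qquad \frac{dP_i^z}{dP_1^z}(z)=\exp(\xi_i^\top z),\quad \xi_1=0.\tag{2}
$$
The server uses aggregation weights $w_i$ that sum to one. FedDRM takes $w_i=n_i/N$. Under the mixture $\sum_iw_iP_i$, the posterior of the client index is $p(\gamma^*z)$, where the rows of $\gamma^*$ satisfy
$$\gamma_i^*-\gamma_1^*=\xi_i+\log(w_i/w_1)\,\mathbf e.$$
For identifiability, all parameter matrices have rows summing to zero, a property that gradient steps preserve. Their norm is the Frobenius norm.

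Let $\zeta=(\gamma,\beta)$ and
$$\hat f_i(\gamma)=-\frac1{n_i}\sum_j\log p_i(\gamma z_{ij}),\qquad \hat g_i(\beta)=-\frac1{n_i}\sum_j\log p_{y_{ij}}(\beta x_{ij}).$$
In each round, client $i$ starts from the server's iterate and takes $E$ gradient steps of size $\eta$ on
$$(1-\lambda)\hat f_i(\gamma)+\lambda\hat g_i(\beta)+\tfrac\rho2\|\zeta\|^2.$$
The server then takes the $w$-average of both heads, as in the proof of (1). We write $\zeta^{(T)}$ for the result after $T$ rounds. A tuning with $\lambda\in(0,1)$, $\rho\ge0$ and any $E\ge1$ is *stable* if each local objective is $L$-smooth with $\eta L\le1$.

**Assumption 2.1.** There are positive constants $w_0,B,R,\sigma$ such that $w_i\ge w_0$, $n_i\ge w_0N$, $\|\zeta^*\|\le B$, $\|\zeta^{(0)}\|\le B$, and, for $v\in\{z,x\}$,
$$\mathbb E_i\|v\|^2\le R^2,\qquad \mathbb E_i\big[vv^\top\mathbb 1(\|v\|\le R)\big]\succeq2\sigma I.$$

Suitable $R$ and $\sigma$ exist whenever the second-moment matrices are finite and nonsingular. Fix a failure probability $\alpha\in(0,1)$. Unless stated otherwise, the positive constants $c,C,N_0$ depend only on $\alpha,m,K,w_0,B,R,\sigma$. In particular, they never depend on $\eta,E,\lambda,\rho,T$ or $N$.

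The two heads evolve separately. For the router, define
$$
s=\eta(1-\lambda),\qquad r=\frac{\rho}{1-\lambda},\qquad \tau=s\sum_{j=0}^{E-2}(1-\eta\rho)^j,\qquad \kappa=\min\{1,(1+r)sE\}.
$$
The *local horizon* $\tau$ is within a factor two of $(1-\lambda)\min\{\eta(E-1),1/\rho\}$, and it vanishes at $E=1$. Primed symbols denote the same quantities for the label head, with $\lambda$ in place of $1-\lambda$. We write $a\wedge b=\min(a,b)$.

### 2.2 A logarithmic error bound

**Theorem 2.2.** *Let (2) and Assumption 2.1 hold, and let $N\ge N_0$. With probability at least $1-\alpha$, simultaneously for all stable tunings, the iterates converge to a unique fixed point $\zeta^{(\infty)}$, and for every $T$,*
$$
\begin{aligned}
\|\gamma^{(T)}-\gamma^*\|&\le C\big\{e^{-c\kappa T}+N^{-1/2}+(r\wedge1)+\log(1+\tau)\big\},\\
\|\beta^{(T)}-\beta^*\|&\le C\big\{e^{-c\kappa'T}+N^{-1/2}+(r'\wedge1)\big\}.
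\end{aligned}
$$

The proof is in App. B. For comparison, the second term of (1) is at least
$$\eta E\,\{(1-\lambda)^2\bar G^2_{\rm client}+\lambda^2\bar G^2_{\rm class}\}/\mu .$$
Our squared drift term is at most $C(1-\lambda)^2\eta^2(E-1)^2$. Where (1) applies, we therefore gain a factor of order $\eta E$, remove the label head's contribution, and remove $\lambda$ from the sampling term. Beyond that range, the squared floor is $O(\log^2\tau)$.

**Remark 2.3 (Weight decay).** The term $r\wedge1$ has no counterpart in (1), but it is necessary. At $E=1$ the limit is the penalized likelihood estimator for every $\eta$, and its error is at least $c(r\wedge1)\|\gamma^*\|-CN^{-1/2}$ (App. B). Bound (1) should thus be read with negligible regularization bias.

### 2.3 A sharp law for the routing floor

We measure covariate shift and client imbalance by
$$h=\max_i\|\xi_i\|,\qquad \delta=\|w-\mathbf 1/m\|,$$
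and define
$$\boxed{\ \mathcal F=(\tau\wedge1)\,\{h+\delta\log(1+\tau)\}.\ }$$

**Theorem 2.4 (Routing floor).** *Assume in addition that $\|z\|\le R$ almost surely. Fix $\varepsilon\in(0,1/4]$ and a tuning with $\eta\{(1-\lambda)R^2/2+\rho\}\le1$, and put $\mathcal S=(1+\tau)^\varepsilon N^{-1/2}$. For $N\ge N_0$, with probability at least $1-\alpha$, for every $T$,*
$$\|\gamma^{(T)}-\gamma^*\|\le C\big\{e^{-c\kappa T}+\mathcal S+(h+\delta)(r\wedge1)+\mathcal F\big\},\tag{3}$$
*and*
$$\|\gamma^{(\infty)}-\gamma^*\|\ge\frac{1-\varepsilon}{2R}\,\delta\log(1+\tau)-C(h+\delta+\mathcal S).\tag{4}$$
*Here $C$ may also depend on $\varepsilon$ and on a lower bound for*
$$\psi=\inf_{z_0\in\operatorname{supp}P_1^z}P_1(\|z-z_0\|\le\varepsilon/6).$$

See App. C for the proof. Compactness of the support gives $\psi>0$, so no further condition on the baseline distribution is needed.

Take $\rho=0$ and let $T,N\to\infty$. By (3) and (4), on every bounded instance the error stays bounded in $E$ if $\delta=0$, and grows as $\Theta(\log E)$ if $\delta>0$. Gradient drift does not detect this distinction. Indeed $\bar G_{\rm client}$ is positive even when $h=\delta=0$, where the floor is zero for every $E$.

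The next result shows that the whole expression $\mathcal F$ is attained. Its two parts cannot cancel on this family.

**Theorem 2.5 (Matching lower bound).** *Let $m=2$, $z\in\{(1,1)^\top,(1,-1)^\top\}$, $\rho=0$ and $\eta(1-\lambda)\le1/4$. For every choice of distributions and weights satisfying Assumption 2.1, every $E$, and $N\ge N_0$, with probability at least $1-\alpha$,*
$$c\,\mathcal F-C\mathcal S\ \le\ \|\gamma^{(\infty)}-\gamma^*\|\ \le\ C(\mathcal F+\mathcal S),$$
*where $C$ may depend on $\varepsilon$.*

App. D gives the proof. It also shows that the floor changes decisions. If $w_1>w_2$ and $E$ is large, the limiting population router sends every query to client 1.

**Remark 2.6 (Removing the logarithm).** The theorems allow weights other than $n_i/N$. Suppose the server averages the router with weights $1/m$ and, after training, adds the centered offsets $\log(n_i/N)$ to the intercepts. This estimates the original routing parameter. By (3) with $\delta=0$, its drift floor is $O(h(\tau\wedge1))$ even for unequal client sizes. The offset is the classical case-control correction (Prentice and Pyke, 1979), which Ma et al. (2026) also use after balanced training.

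### 2.4 The role of the loss weight

Bound (1) suggests that $\lambda\to1$ destroys the statistical accuracy of the router. Theorem 2.2 shows otherwise. For any fixed stable $\eta$ and any fixed $E$, take $\rho=0$ and $1-\lambda=N^{-1/2}$. The squared error is then $O_p(1/N)$ after $O(\sqrt N\log N)$ rounds. A slightly smaller routing weight also gives explicit Fisher information bounds. Let $\mathcal I_\gamma$ and $\mathcal I_\beta$ be the Hessians of the pooled population losses at the truth.

**Corollary 2.7.** *Fix the $P_i$, the proportions $w_i=n_i/N$, and $\eta,E,L$, and let $\rho=0$. Let Assumption 2.1 hold, let $\sqrt N(1-\lambda)\to0$, and let the tuning be stable with probability tending to one. Then $\sqrt N(\gamma^{(\infty)}-\gamma^*)$ and $\sqrt N(\beta^{(\infty)}-\beta^*)$ have centered normal limits with covariances*
$$\Sigma_\gamma\preceq\mathcal I_\gamma^{-1},\qquad \Sigma_\beta\preceq(1+\eta LE)\,\mathcal I_\beta^{-1}.$$
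*The first limit is that of the pooled maximum likelihood estimator.*

The proof is in App. E.

**Remark 2.8 (Arbitrary labels).** If clients do not share a conditional label law, the label head can also have a floor. App. F shows that it is still at most logarithmic, measured from the pooled maximum likelihood estimator.

## 3 Conclusion

With fixed embeddings, the drift floor of FedDRM comes only from the router and is at most logarithmic in the local horizon. For bounded embeddings its worst-case order is $(\tau\wedge1)\{h+\delta\log(1+\tau)\}$.

Like (1), our results concern full gradients and full participation. Sharpness refers to $\tau$, $h$ and $\delta$. The constants deteriorate quickly with $R$ and $B$, and we do not claim that the sampling factor $(1+\tau)^\varepsilon$ is optimal.

## A From One Round to the Error Floor

We first show that the limiting error is equivalent to the displacement caused by one round started at the truth. Measuring heterogeneity by this displacement is the idea of J. Wang et al. (2022). Here we need it without strong convexity and uniformly in $E$.

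### A.1 Preliminaries

Let $f_1,\dots,f_m$ be nonnegative convex $C^2$ functions on a Euclidean space. Put $f=\sum_iw_if_i$ and $F_i=f_i+\frac r2\|\cdot\|^2$, and assume $s\nabla^2F_i\preceq I$. Define
$$q=1-sr,\qquad S_i=\mathrm{Id}-s\nabla F_i,\qquad \Phi=\sum_iw_iS_i^E,\qquad t_k=s\sum_{j<k}q^j.$$
Thus $\Phi$ is one round, $\tau=t_{E-1}$, and $rt_k=1-q^k$.

The system is *regular about* $v^*$ if there are $M\ge1$ and a positive nonincreasing function $\mu$ such that, for every $i$:

- **(R1)** $\|v^*\|\le M$ and $f_i(v^*)\le M$, and everywhere $\|\nabla f_i\|\le M$ and $\nabla^2f_i\preceq MI$.
- **(R2)** $\nabla^2f_i(v)\succeq\mu(A)I$ whenever $\|v\|\le A$.
- **(R3)** $\|\nabla f(v^*)\|\le\nu:=\mu(M+1)/4$.

In this appendix, constants depend only on $M$ and $\mu$. Note that $s\le1/\mu(0)$. We use four elementary facts.

First, the Jacobian of $S_i$ lies between $0$ and $qI$. So $S_i$ is $q$-Lipschitz, and it is $(1-s\mu(A))$-Lipschitz on the ball of radius $A$. Also,
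$$S_i^kv=q^kv-s\sum_{j<k}q^{k-1-j}\nabla f_i(S_i^jv),\qquad \|S_i^kv-q^kv\|\le Mt_k.\tag{5}$$

Second, $\mathrm{Id}-S_i^E=s\sum_{k<E}\nabla F_i\circ S_i^k$, so
$$\operatorname{Lip}(\mathrm{Id}-S_i^E)\le\min\{2,(M+r)sE\}\le2M\kappa.\tag{6}$$

Third, the descent lemma gives $F_i(S_iv)\le F_i(v)-\frac s2\|\nabla F_i(v)\|^2$. Expanding the square and using $r$-strong convexity, for every $u$,
$$\|S_iv-u\|^2\le q\|v-u\|^2-2s\{F_i(S_iv)-F_i(u)\}.$$
Since $F_i$ decreases along the trajectory, iteration gives
$$\|S_i^kv-u\|^2\le q^k\|v-u\|^2-2t_k\{f_i(S_i^kv)-f_i(u)\}+(1-q^k)\|u\|^2.\tag{7}$$

Fourth, (R2) and (R3) give $f\ge f(v^*)+\nu$ on the unit sphere about $v^*$. By convexity,
$$f(v)\ge f(v^*)+\nu\|v-v^*\|\quad\text{if }\|v-v^*\|\ge1.\tag{8}$$
Hence $f(v)\ge\nu(\|v\|-M-1)$ for all $v$. Only this fourth fact uses (R3).

### A.2 A contraction that is uniform in the number of local steps

**Proposition A.1.** *Consider a regular system, and let $\|v^{(0)}\|\le M$, $v^{(T)}=\Phi^Tv^{(0)}$ and $\mathcal D=\|\Phi v^*-v^*\|$. Then $\Phi$ has a unique fixed point $v^{(\infty)}$, the iterates converge to it, and*
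$$\|v^{(T)}-v^*\|\le e^{-c\kappa T}\|v^{(0)}-v^*\|+\frac{C\mathcal D}\kappa,\qquad \|v^{(\infty)}-v^*\|\ge\frac{\mathcal D}{\min\{2,2M\kappa\}}.$$

*Proof.* Put $t=sE$.

**Step 1: a fixed point of norm $O(1+t)$.** If $q^E\le1/2$, then $\Phi$ is a contraction, and (5) bounds the norm of its fixed point by $2Mt$.

Suppose $q^E>1/2$. For $k<E$, write $S_i^kv=q^kv+e$ with $\|e\|\le Mt$. Convexity and $f_i(0)\le2M^2$ give
$$\langle\nabla f_i(S_i^kv),q^kv\rangle\ge f_i(S_i^kv)-f_i(e)\ge f_i(q^kv)-2M^2(1+t).$$
The $w$-average of the right side is at least $\nu(\|v\|/2-M-1)-2M^2(1+t)$. This is positive on a sphere $\|v\|=C(1+t)$. By (5), $\langle v-\Phi v,v\rangle>0$ on that sphere, and Brouwer's theorem gives a fixed point inside it.

On every ball, $\Phi$ has Lipschitz constant below one, because the first local step contracts and the others are nonexpansive. Hence the fixed point is unique and the distance to it decreases to zero. In particular, $\|v^{(T)}-v^*\|\le A_1(1+t)$ for all $T$, for some constant $A_1$.

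**Step 2: contraction relative to $v^*$.** We claim that
$$\|\Phi v-\Phi v^*\|\le(1-c\kappa)D\quad\text{whenever }D:=\|v-v^*\|\le A_1(1+t).\tag{9}$$
The map $\Phi$ is $q^E$-Lipschitz, $1-q^E\ge(rt\wedge1)/2$, and $\kappa\le(t\wedge1)+(rt\wedge1)$. It therefore suffices to obtain the factor $1-c(t\wedge1)$. By nonexpansiveness, it is enough to obtain it for $\sum_iw_i\|S_i^kv-S_i^kv^*\|$ at a single $k\le E$. Let $D_0\ge2A_1$ be a large constant, fixed by the second case below.

*Case $D\le D_0$.* Take $k=\min\{E,\lceil1/s\rceil\}$. By (5), both trajectories have norm at most $D_0+2M$ before step $k$. Their distance thus contracts by the factor
$$(1-s\mu(D_0+2M))^k\le e^{-c(t\wedge1)}.$$

*Case $D>D_0$.* Now $t\ge D/(2A_1)$. Set
$$\theta=\min\{1/(2A_1),\ \nu/(16M^2)\},\qquad k=\lceil\theta D/s\rceil\le E.$$
If $q^k\le1/2$, we are done. Otherwise, for large $D_0$, we have $\theta D/2\le t_k\le2\theta D$. By (5) and (8), again for large $D_0$,
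$$\sum_iw_if_i(S_i^kv)\ge f(q^kv)-M^2t_k\ge\nu\Big(\frac{D-M}2-M-1\Big)-\frac{\nu D}8\ge\frac{\nu D}4.$$
Apply (7) with $u=v^*$, starting once from $v$ and once from $v^*$:
$$\sum_iw_i\|S_i^kv-v^*\|^2\le(1-\theta\nu/4)D^2+CD,\qquad \|S_i^kv^*-v^*\|^2\le CD.$$
Here $C$ does not depend on $D_0$. The triangle and Jensen inequalities give
$$\sum_iw_i\|S_i^kv-S_i^kv^*\|\le D\sqrt{1-\theta\nu/4}+2\sqrt{CD}\le(1-c)D$$
once $D_0$ is large. This proves (9).

**Step 3: the two bounds.** By Steps 1 and 2,
$$\|v^{(T+1)}-v^*\|\le(1-c\kappa)\|v^{(T)}-v^*\|+\mathcal D,$$
which gives the upper bound. The lower bound follows from (6), since $\mathrm{Id}-\Phi$ vanishes at $v^{(\infty)}$. ∎

### A.3 Short local runs

Write $b_k^i=S_i^kv^*$, $\bar b_k=\sum_iw_ib_k^i$, and
$$\chi_k=\sum_iw_i\{\nabla f_i(b_k^i)-\nabla f_i(\bar b_k)\}.$$

**Lemma A.2.** *For a regular system with $\tau\le1$,*
$$\mathcal D\le C\kappa\Big\{\|\nabla f(v^*)\|+(r\wedge1)\|v^*\|+\max_{k<E}\|\chi_k\|\Big\},\qquad \max_{k<E}\|\chi_k\|\le2M^2\tau.$$

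*Proof.* We have $\bar b_{k+1}=\sum_iw_iS_i\bar b_k-s\chi_k$, so
$$\|\bar b_{k+1}-v^*\|\le q\|\bar b_k-v^*\|+s\|\nabla f(v^*)+rv^*\|+s\|\chi_k\|.$$
Thus $\mathcal D\le t_E\{\|\nabla f(v^*)\|+r\|v^*\|+\max_k\|\chi_k\|\}$. Now use $t_E\le\min\{sE,1+s\}\le C\kappa$ and $rt_E=1-q^E\le\kappa$. The second claim follows from $\|b_k^i-\bar b_k\|\le2Mt_k$, a consequence of (5). ∎

When $\tau>1$ we will use instead that $\kappa=1$ and $\tau\le t_E\le C\tau$.

## B Proof of Theorem 2.2

Let $a_i\in\mathbb R^m$ be the $i$th standard basis vector minus $\mathbf 1/m$. Define the odds
$$O_i(\gamma,z)=\sum_{k\ne i}e^{(\gamma_k-\gamma_i)^\top z},$$
so that $-\log p_i(\gamma z)=\log(1+O_i)$. Write $\hat{\mathbb E}_i$ for the sample mean on client $i$, and $\hat f=\sum_iw_i\hat f_i$.

**A good event.** By (2), $\nabla\hat f(\gamma^*)$ and each $\nabla\hat g_i(\beta^*)$ have mean zero, and $\mathbb E_iO_i(\gamma^*,z)=(1-w_i)/w_i$. A per-sample gradient has norm at most $\sqrt2$ times the norm of the feature. For $N\ge N_0$, the Markov and Chebyshev inequalities therefore give an event of probability at least $1-\alpha/2$ on which, for all $i$ and $v\in\{z,x\}$,
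$$\hat{\mathbb E}_i\|v\|^2\le C,\qquad \hat{\mathbb E}_i[vv^\top\mathbb 1(\|v\|\le R)]\succeq\sigma I,\qquad \hat{\mathbb E}_iO_i(\gamma^*,z)\le C,$$
$$\|\nabla\hat f(\gamma^*)\|+\|\nabla\hat g_i(\beta^*)\|\le CN^{-1/2}.$$
This event does not involve the tuning.

The Hessian of $\hat f_i$ at $\gamma$, in a centered direction $u$, is $\hat{\mathbb E}_i\operatorname{Var}_{k\sim p(\gamma z)}(u_k^\top z)$. The variance lies between $\min_kp_k(\gamma z)\,\|uz\|^2$ and $\|uz\|^2/2$. So (R1) holds with a constant $M\ge B$, and (R2) holds with $\mu(A)=\sigma e^{-2AR}/\max(m,K)$. Condition (R3) holds after enlarging $N_0$. The same argument applies to the label head, where each client satisfies (R3) individually. By Proposition A.1, it remains to bound $\mathcal D/\kappa$ for each head.

**The router.** For $\tau\le1$, Lemma A.2 gives the required bound, since $\tau\le2\log(1+\tau)$.

For $\tau>1$, we use a comparator of logarithmic norm, as in Ji and Telgarsky (2019). Put $\Lambda=\log(1+t_E)$ and $u=\gamma^*+\Lambda a_i\mathbf e^\top$. Then
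$$\hat f_i(u)\le e^{-\Lambda}\hat{\mathbb E}_iO_i(\gamma^*,z)\le C/(1+t_E).$$
By (7), $\|S_i^E\gamma^*-u\|^2\le C(1+\Lambda^2)$. Hence $\mathcal D\le C\log(1+\tau)$.

**The label head.** Applying (8) to $\hat g_i$ shows that it has a minimizer within distance one of $\beta^*$. The minimizer $\hat\beta_i$ of $\hat g_i+\frac{r'}2\|\cdot\|^2$ has no larger norm, so $\|\hat\beta_i\|\le M+1$. By (R2),
$$\|\hat\beta_i-\beta^*\|\le\frac{\|\nabla\hat g_i(\beta^*)\|+r'\|\beta^*\|}{\mu(M+1)+r'}\le C\{N^{-1/2}+(r'\wedge1)\}.$$
Since $S_i$ fixes $\hat\beta_i$, (6) gives $\|S_i^E\beta^*-\beta^*\|\le2M\kappa'\|\hat\beta_i-\beta^*\|$. Averaging over $i$ completes the proof. ∎

**Proof of Remark 2.3.** At $E=1$ we have $\mathcal D=s\|\nabla\hat f(\gamma^*)+r\gamma^*\|$ and $\kappa\le s(1+r)$. Apply the lower bound of Proposition A.1. ∎

## C Proof of Theorem 2.4

In this appendix $f_i(\gamma)=-\mathbb E_i\log p_i(\gamma z)$. The symbols $S_i,\Phi,\mathcal D,b_k^i,\chi_k$ refer to these population losses, with $v^*=\gamma^*$, and hats mark the empirical versions. By the calculation in App. B, the population system is regular, with $\nabla f(\gamma^*)=0$.

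From the definition of $\gamma^*$ we have $h\le C$ and $\|\gamma^*\|\le C(h+\delta)$. Moreover $|e^{\pm\xi_i^\top z}-1|\le Ch$ on the common support $\mathcal Z$.

### C.1 A symmetric reference trajectory

Give every client the distribution $P_1$, and set $f_i^0(\gamma)=-\mathbb E_1\log p_i(\gamma z)$. Let $\Gamma_k^i$ be the result of $k$ gradient steps of size $s$ on $f_i^0+\frac r2\|\cdot\|^2$, starting from zero. Direct substitution shows that $\Gamma_k^i=a_i\phi_k^\top$, where
$$\phi_0=0,\qquad \phi_{k+1}=q\phi_k+s\,\mathbb E_1\frac{mz}{e^{\phi_k^\top z}+m-1}.$$
The vector $\phi_k$ does not depend on $i$. Therefore
$$\sum_iw_i\Gamma_k^i=(w-\mathbf 1/m)\phi_k^\top,\qquad \Big\|\sum_iw_i\Gamma_k^i\Big\|=\delta\|\phi_k\|.\tag{10}$$

Logarithmic growth of gradient descent on finite separable data is classical (Soudry et al., 2018). We need a version that allows weight decay and controls every point of a general support.

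**Lemma C.1.** *For all $k$,*
$$\sup_{z\in\mathcal Z}\{1-p_i(\Gamma_k^iz)\}\le C(1+t_k)^{-1+\varepsilon},$$
$$\frac{1-\varepsilon}R\log(1+t_k)-C\ \le\ \|\phi_k\|\ \le\ C\{1+\log(1+t_k)\}.$$

*Proof.* Put $\Lambda=\log\{m(1+t_k)\}$ and $u=\Lambda a_i\mathbf e^\top$, so that $f_i^0(u)\le1/(1+t_k)$. Inequality (7) gives
$$\|\Gamma_k^i-u\|^2+2t_kf_i^0(\Gamma_k^i)\le\Lambda^2+2.$$
Hence $\|\Gamma_k^i\|\le2\Lambda+2$, which proves the upper bound on $\|\phi_k\|$. Descent gives $f_i^0(\Gamma_k^i)\le\log m$, so also $f_i^0(\Gamma_k^i)\le C\Lambda^2/(1+t_k)$.

As a function of the logits, $\log(1-p_i)$ is $\sqrt2$-Lipschitz, because its gradient is a difference of two probability vectors. Fix $z\in\mathcal Z$ and integrate the inequality $-\log p_i\ge1-p_i$ over the ball of radius $\varepsilon/6$ about $z$:
$$f_i^0(\Gamma_k^i)\ge\psi\,e^{-\sqrt2\,\varepsilon(2\Lambda+2)/6}\,\{1-p_i(\Gamma_k^iz)\}.$$
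Thus $1-p_i(\Gamma_k^iz)\le C\Lambda^2(1+t_k)^{-1+\varepsilon/2}\le C(1+t_k)^{-1+\varepsilon}$. Finally, $1-p_i(\Gamma_k^iz)\ge\frac12e^{-R\|\phi_k\|}$, which gives the lower bound on $\|\phi_k\|$. ∎

We will sum such estimates using the following inequality, valid for $0\le b\le2$:
$$s\sum_{j<k}q^{k-1-j}(1+t_j)^{-b}\le s\sum_{j<k}q^j(1+t_j)^{-b}\le C\int_0^{t_k}(1+t)^{-b}\,dt.\tag{11}$$
The first step is the rearrangement inequality. The second uses $sq^j=t_{j+1}-t_j$ and $1+t_{j+1}\le(1+s)(1+t_j)$.

### C.2 An exponential tilt acts as a translation

The next lemma is the reason that the cost of covariate shift saturates.

**Lemma C.2.** *For all $i$ and $k$, $\|b_k^i-\Gamma_k^i\|\le C(h+\delta)$.*

*Proof.* Let $\Xi_i=a_i\xi_i^\top$. Then $O_i(\gamma+\Xi_i,z)=e^{-\xi_i^\top z}O_i(\gamma,z)$. In the gradient, this factor cancels the density ratio. With $O_i=O_i(\gamma,z)$,
$$\nabla f_i(\gamma+\Xi_i)=\mathbb E_1\frac{\nabla O_i}{1+e^{-\xi_i^\top z}O_i},\qquad \nabla f_i^0(\gamma)=\mathbb E_1\frac{\nabla O_i}{1+O_i}.$$
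Since $\|\nabla O_i\|\le\sqrt2RO_i$ and $O_i/(1+O_i)=1-p_i$, subtraction gives
$$\|\nabla f_i(\gamma+\Xi_i)-\nabla f_i^0(\gamma)\|\le Ch\,\mathbb E_1\{1-p_i(\gamma z)\}^2.$$
By Lemma C.1 and $\varepsilon\le1/4$, the right side is at most $Ch(1+t_k)^{-3/2}$ at $\gamma=\Gamma_k^i$. Therefore
$$\|S_i(\Gamma_k^i+\Xi_i)-(\Gamma_{k+1}^i+\Xi_i)\|\le srh+Csh(1+t_k)^{-3/2}.$$
So $D_k=\|b_k^i-\Gamma_k^i-\Xi_i\|$ satisfies
$$D_{k+1}\le qD_k+srh+Csh(1+t_k)^{-3/2}.$$
Now $D_0\le C(h+\delta)$, $rt_k\le1$, and the integral in (11) is bounded for $b=3/2$. Hence $D_k\le C(h+\delta)$, and $\|\Xi_i\|\le h$ finishes the proof. ∎

### C.3 The population displacement

Lemma C.2 and (10) give, for every $E$,
$$\big|\mathcal D-\delta\|\phi_E\|\big|\le C(h+\delta).\tag{12}$$
We claim that
$$\mathcal D\le C\kappa\{(h+\delta)(r\wedge1)+\mathcal F\}.\tag{13}$$
For $\tau>1$, this follows from (12) and Lemma C.1.

Let $\tau\le1$. Then $h\tau+\delta\tau^2\le2\mathcal F$. By Lemma A.2, it suffices to prove $\|\chi_k\|\le C(h\tau+\delta\tau^2)$ for $k<E$.

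By Lemma C.2, $\|\nabla f_i(b_j^i)-\nabla f_i^0(\Gamma_j^i)\|\le C(h+\delta)$. So (5) gives
$$\|b_k^i-q^k\gamma^*-\Gamma_k^i\|\le C(h+\delta)t_k,\qquad \|\Gamma_k^i\|\le Ct_k.$$
With $d_k^i=b_k^i-\bar b_k$, these bounds and (10) yield
$$\|\bar b_k\|\le C(h+\delta),\qquad \|d_k^i\|\le Ct_k,\qquad \|d_k^i-\Gamma_k^i\|\le C(h+\delta)t_k.\tag{14}$$

We have
$$\chi_k=\sum_iw_i\mathbb E_i\big[\{p(b_k^iz)-p(\bar b_kz)\}z^\top\big].$$
Replacing each $\mathbb E_i$ by $\mathbb E_1$ changes this by at most $Cht_k$. Since $\sum_iw_id_k^i=0$, the resulting expression is $\mathbb E_1[\sum_iw_i\mathcal R(\bar b_kz,d_k^iz)z^\top]$, where
$$\mathcal R(y,u)=p(y+u)-p(y)-Dp(y)u=\int_0^1(1-\theta)D^2p(y+\theta u)[u,u]\,d\theta.$$
The second and third derivatives of $p$ are bounded. By (14), replacing $(w_i,\bar b_k,d_k^i)$ by $(1/m,0,\Gamma_k^i)$ therefore costs at most $C(h+\delta)t_k^2$.

What remains is zero. Indeed $\sum_ia_i=0$, and $\sum_ip(a_iy)=\mathbf 1=mp(0)$ for every scalar $y$, by symmetry. Thus
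$$\|\chi_k\|\le C\{h\tau+(h+\delta)\tau^2\}\le C(h\tau+\delta\tau^2),$$
which proves (13).

### C.4 Sampling error

The maps $\hat S_i$ are $q$-Lipschitz, so
$$\|\hat S_i^E\gamma^*-b_E^i\|\le s\sum_{k<E}q^{E-1-k}\|\nabla\hat f_i(b_k^i)-\nabla f_i(b_k^i)\|.$$
The points $b_k^i$ are deterministic. By Lemmas C.1 and C.2 and the Lipschitz property of $\log(1-p_i)$, each per-sample gradient at $b_k^i$ has norm at most
$$\sqrt2R\{1-p_i(b_k^iz)\}\le C(1+t_k)^{-1+\varepsilon}.$$
Taking expectations, bounding by variances, and using (11),
$$\mathbb E|\hat{\mathcal D}-\mathcal D|\le\frac C{\sqrt N}\int_0^{t_E}(1+t)^{-1+\varepsilon}dt\le C\kappa\mathcal S.$$
For the last step, the integral is at most $t_E\le\kappa$ if $t_E\le1$, and otherwise $\kappa=1$. By Markov's inequality, with probability at least $1-\alpha/2$,
$$|\hat{\mathcal D}-\mathcal D|\le C\kappa\mathcal S.\tag{15}$$

Intersect this event with the good event of App. B, and apply Proposition A.1 to the empirical system. Its upper bound, with (13) and (15), gives (3). Its lower bound $\hat{\mathcal D}/2$, with (12), (15) and Lemma C.1, gives (4). ∎

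## D Proof of Theorem 2.5

Appendix C applies with $R=\sqrt2$. Each of the two points has mass at least $\sigma$ under each client, so $\psi\ge\sigma$. The upper bound is then (3). By Proposition A.1 and (15), the lower bound follows once we show that the population displacement satisfies $\mathcal D\ge c\kappa\mathcal F$. We may assume $E\ge2$, so that $\kappa\le2(\tau\wedge1)$.

**Reduction to scalars.** Relabel the clients so that $w_1\ge w_2$. Choose the support point $z_+$ at which the masses $\pi_i=P_i(z=z_+)$ satisfy $\pi_1\le\pi_2$. Then
$$\log(\pi_2/\pi_1)\ge ch,\qquad 1/w_2-1/w_1\ge c\delta.$$
The two support points are orthogonal, so the logit $y=(\gamma_1-\gamma_2)^\top z_+$ evolves on its own. Client 1 adds $4s\pi_1/(1+e^y)$ at each step, and client 2 subtracts $4s\pi_2/(1+e^{-y})$. With $A_i=w_i\pi_i$, the true logit is $y^*=\log(A_1/A_2)$.

Start both clients at $y^*$, and put $U_k=w_1(y_k^1-y^*)$ and $V_k=w_2(y^*-y_k^2)$. Then $U_0=V_0=0$ and
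$$U_{k+1}=U_k+\frac{b_0}{G_1(U_k)},\qquad V_{k+1}=V_k+\frac{b_0}{G_2(V_k)},$$
where
$$b_0=4sA_1A_2,\qquad G_i(v)=A_1+A_2+u_i(v),\qquad u_i(v)=A_i(e^{v/w_i}-1).$$
Let $\Delta_k=U_k-V_k$. One round moves $y$ by $\Delta_E$, so $\mathcal D\ge|\Delta_E|/2$.

**The two effects have the same sign.** Let $\varphi(v)=\log\{(e^v-1)/v\}$. This is the cumulant generating function of the uniform law on $[0,1]$, so $\varphi'\ge1/2$ on $[0,\infty)$. Since $u_i(v)=\pi_iv\,e^{\varphi(v/w_i)}$, for $v>0$ we have
$$\log\frac{u_2}{u_1}\ge\log\frac{\pi_2}{\pi_1}+\frac v2\Big(\frac1{w_2}-\frac1{w_1}\Big)\ge c(h+\delta v).$$
Convexity of $\theta\mapsto\log(A_1+A_2+e^\theta)$ and the bound $u_1\ge\pi_1v$ then give
$$\ell(v):=\log\frac{G_2(v)}{G_1(v)}\ge\frac{u_1}{G_1}\log\frac{u_2}{u_1}\ge c(v\wedge1)(h+\delta v).\tag{16}$$
Also $\ell(0)=0$.

**Accumulation over a round.** Let $\iota_k=V_{k+1}-V_k$, so that $0<\iota_k\le s\le1/4$. Note that $(\log G_1)'\le1/w_1\le2$. If $\Delta_k\ge0$, then $x-1\ge\log x$ gives
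$$\Delta_{k+1}=\Delta_k+\iota_k\Big\{\frac{G_2(V_k)}{G_1(V_k+\Delta_k)}-1\Big\}\ge(1-2\iota_k)\Delta_k+\iota_k\ell(V_k).$$
By induction, all $\Delta_k$ are nonnegative. Since $1-2\iota_k\ge e^{-4\iota_k}$,
$$\Delta_E\ge\sum_{k<E}\iota_k\,\ell(V_k)\,e^{-4(V_E-V_{k+1})}.$$

Put $W=V_{E-1}>0$. Let $k_0\ge1$ be the first index with $V_{k_0}\ge W-(W\wedge1)/2$. For $k_0\le k<E$, we have $V_k\ge W/2$ and $V_E-V_{k+1}\le1$. Moreover $\iota_k\ge e^{-1/(4w_2)}\iota_{k-1}$, because $(\log G_2)'\le1/w_2$. Hence
$$\sum_{k=k_0}^{E-1}\iota_k\ge c(W-V_{k_0-1})\ge c(W\wedge1).$$
With (16), this gives
$$\Delta_E\ge c(W\wedge1)^2(h+\delta W).$$

Finally, $G_2(v)\le e^{v/w_2}$ implies $e^{V_{k+1}/w_2}\ge e^{V_k/w_2}+b_0/w_2$. Therefore
$$W\ge w_2\log(1+4A_1A_2\tau/w_2)\ge c\log(1+\tau).$$
It follows that $\mathcal D\ge c(\tau\wedge1)\mathcal F\ge c\kappa\mathcal F$. ∎

**Effect on routing.** Let $w_1>w_2$, fix $s$, and let $E\to\infty$. By (10) and Lemma C.2, one population round from $\gamma^*$ produces the logit $(w_1-w_2)\phi_E^\top z+O(1)$ at each support point $z$. This tends to infinity by the first bound of Lemma C.1. Each scalar round map is nondecreasing, so subsequent rounds increase the logit to its fixed point. For large $E$, both points are therefore routed to client 1.

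## E Proof of Corollary 2.7

Per-sample Hessians are continuous in the parameter and bounded by the squared norm of the feature. Their sample means thus converge uniformly on compact sets, which justifies the Taylor expansions below.

**The router.** On the good event, (8) and (R2) show that $\hat f$ has a minimizer $\hat\gamma=\gamma^*+O(N^{-1/2})$. The system is also regular about $\hat\gamma$, with a larger $M$. Proposition A.1 and Lemma A.2 give
$$\|\gamma^{(\infty)}-\hat\gamma\|\le C\tau=o(N^{-1/2}).$$
Since $\alpha$ is arbitrary, the two estimators have the same limit law. Moreover,
$$\hat\gamma-\gamma^*=-\mathcal I_\gamma^{-1}\nabla\hat f(\gamma^*)+o_p(N^{-1/2}).$$
The central limit theorem applies to $\sqrt N\nabla\hat f(\gamma^*)$. Its covariance is the $w$-average of the within-client score covariances. This is at most the pooled second moment of the score, which equals $\mathcal I_\gamma$. Hence $\Sigma_\gamma\preceq\mathcal I_\gamma^{-1}$.

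**The label head.** By Theorem 2.2, $u=\beta^{(\infty)}-\beta^*=O_p(N^{-1/2})$. Let $H_i\preceq LI$ be the Fisher information of client $i$, and let $\epsilon_i=\nabla\hat g_i(\beta^*)$. The variables $\sqrt N\epsilon_i$ converge to independent $\mathcal N(0,H_i/w_i)$ variables. Since $E$ is fixed and $s'\to\eta$, induction on $k$ gives
$$\nabla\hat g_i(S_i^k\beta^{(\infty)})=(I-\eta H_i)^k(\epsilon_i+H_iu)+o_p(N^{-1/2}).$$
Put $Q_i=E^{-1}\sum_{k<E}(I-\eta H_i)^k$ and $J=\sum_iw_iQ_iH_i$. The fixed-point equation becomes
$$Ju=-\sum_iw_iQ_i\epsilon_i+o_p(N^{-1/2}).$$
The inequality $(1-x)^E\le1/(1+Ex)$ on $[0,1]$ gives $(1+\eta LE)^{-1}I\preceq Q_i\preceq I$. As $Q_i$ commutes with $H_i$,
$$\Sigma_\beta=J^{-1}\Big(\sum_iw_iQ_i^2H_i\Big)J^{-1}\preceq J^{-1}\preceq(1+\eta LE)\,\mathcal I_\beta^{-1}.\qquad∎$$

## F Extension to Arbitrary Label Heterogeneity

**Proposition F.1.** *Fix a dataset with arbitrary labels. Suppose that each client's features span the feature space and that $\sum_iw_i\hat g_i$ has a minimizer $\hat\beta$. Then, for every stable tuning and every $T$,*
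$$\|\beta^{(T)}-\hat\beta\|\le C\big\{e^{-c\kappa'T}+(r'\wedge1)+\log(1+\tau')\big\},$$
*with constants depending only on the data, the weights and the initialization.*

*Proof.* The system is regular about $\hat\beta$. Proposition A.1 and Lemma A.2 settle the case $\tau'\le1$. For $\tau'>1$, we adapt the decomposition into separable and nonseparable parts of Ji and Telgarsky (2019).

Fix $i$ and put $l_{jk}(\beta)=(\beta_k-\beta_{y_{ij}})^\top x_{ij}$, so that $\hat g_i=n_i^{-1}\sum_j\log\sum_ke^{l_{jk}}$. Let $\mathcal C$ be the cone on which all $l_{jk}\le0$. Let $\mathcal J$ be the set of pairs $(j,k)$ for which $l_{jk}$ vanishes on $\mathcal C$; it contains every pair $(j,y_{ij})$. Summing suitable elements of $\mathcal C$ gives $\bar v\in\mathcal C$ with $l_{jk}(\bar v)\le-1$ for all $(j,k)\notin\mathcal J$.

Let $g_{\mathcal J}\le\hat g_i$ be the loss obtained by keeping only the terms in $\mathcal J$. If $l_{jk}(v)\le0$ on $\mathcal J$, then $v+\Lambda\bar v\in\mathcal C$ for large $\Lambda$, so $l_{jk}(v)=0$ on $\mathcal J$. Hence $g_{\mathcal J}$ is coercive modulo the directions along which it is constant, and it has a minimizer $v_{\mathcal J}$.

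For $\Lambda=\log(1+t_E)$ and $u=v_{\mathcal J}+\Lambda\bar v$,
$$\hat g_i(u)\le g_{\mathcal J}(v_{\mathcal J})+Ce^{-\Lambda}\le\inf\hat g_i+C/(1+t_E).$$
Inequality (7) gives $\|S_i^E\hat\beta-u\|^2\le C(1+\Lambda^2)$. Thus $\mathcal D\le C\log(1+\tau')$, and Proposition A.1 completes the proof. ∎
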